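\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\def\ind{\perp\!\!\!\perp}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{When does homogeneity improve on covariate-assisted\\ instrumental variable bounds?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An instrumental variable (IV) supports two kinds of inference on the average treatment effect (ATE). One can report covariate-assisted Balke-Pearl bounds, or one can assume homogeneity within covariate strata, which identifies the ATE as a mean of conditional Wald ratios. We determine what the second route gains over the first. Up to constant factors and for every sample size, we find the shortest expected length that a uniformly valid confidence interval can have at a given interior law. We do so for arbitrary covariate distributions without smoothness, and for H\"older models (with a flatness condition for smoothness above one). A local measure of instrument strength emerges that can be polynomially smaller than the first-stage $F$-statistic. The Balke-Pearl bounds are asymptotically unimprovable under homogeneity if and only if this measure tends to zero in probability, and valid intervals can shrink to a point if and only if it diverges. We also construct an interval that has finite-sample coverage in randomized trials with no relevance assumption, attains the optimal length given accurate pilot estimates, and reduces to an efficient Wald interval when the instrument is strong.
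\end{abstract}

\section{Introduction}

A valid instrumental variable (IV) does not by itself identify the average treatment effect (ATE). With binary instrument, exposure and outcome, it confines the ATE to the interval of \citet{balke1997}. \citet{levis2023} sharpened this interval using baseline covariates and showed how to estimate its endpoints efficiently. The main alternative is to assume homogeneity within covariate strata, so that the ATE equals the mean of the conditional Wald ratio \citep{wang2018}. The choice is usually presented as a trade, in which a stronger assumption buys a shorter confidence interval.

The data analysis of \citet{levis2023} does not fit this picture. Their interval for the effect of college education on wages, $(-0.454,0.597)$, uses no homogeneity assumption. Yet it is shorter than the interval $(-0.373,0.938)$ that \citet{wang2018} obtained from the same data with one. A single comparison may only reflect the estimators used, but it raises a basic question. Among \emph{all} procedures that are valid under homogeneity, when can any of them improve on the bounds, and by how much?

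Recent work on bounds has weakened the conditions for inference \citep{ji2023,whitehouse2026} or added sensitivity assumptions \citep{locher2026,olivas2026}, and does not address this question. The classical theory of weak instruments \citep{anderson1949,dufour1997,staiger1997} concerns a single ratio, for which consistency requires only that the first-stage $F$-statistic diverge. The ATE is an average of many ratios, none of which need be estimable. The closest work we know is \citet{smucler2025}. For a class of functionals that includes this one, they show that uniformly valid confidence sets must be very large at \emph{some} laws. They construct valid sets in a special case with binary variables, and leave the general construction open.

In this paper we answer the question law by law. Our main result (Theorem~\ref{thm:length}) is an explicit formula, with matching upper and lower bounds, for the shortest expected length of a uniformly valid interval. As a special case, suppose the first stage has order $\delta_n$ throughout, and put $F=n\delta_n^2$. With $k$ equally likely strata, or with $d$ covariates and $s$-smooth nuisance functions, the shortest length has order
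\begin{equation}\label{eq:intro}
\min\Big\{1,\ \frac1{\sqrt F}+\frac{\sqrt k}{F}\Big\}
\qquad\text{or}\qquad
\min\Big\{1,\ \frac1{\sqrt F}+\frac{n^{d/(4s+d)}}{F}\Big\},
\end{equation}
respectively. Theorem~\ref{thm:limit} gives a necessary and sufficient condition for homogeneity to yield no improvement at all over the covariate-assisted bounds. In the two examples it is $F\ll\sqrt k$ and $F\ll n^{d/(4s+d)}$, so it can hold for instruments that are very strong by the usual standard. Theorem~\ref{thm:interval} gives an interval that remains valid however weak the instrument is. For the ATE in these models, this supplies the construction sought by \citet{smucler2025}.

Several ideas come from elsewhere. Hiding heterogeneity in a random function of a continuous covariate goes back at least to \citet{robins1997}; see also \citet{barber2020}, and \citet{lee2021} for the role of repeated covariate values. Our benchmark for length is that of \citet{cai2013}. Law-specific rates and spatially adapted partitions appear in goodness-of-fit testing \citep{valiant2017,balakrishnan2019,chhor2021}. Bounding the error of a pilot estimator by a $U$-statistic follows \citet{robins2006} and \citet{liu2020}, and \citet{susmann2025} combine a trimmed estimator with worst-case bounds under poor overlap. Finally, a $\sqrt k$ threshold is known for linear models with $k$ instruments \citep{chao2005,mikusheva2022}. Here it arises with a single instrument, even when the first stage is known up to a constant factor.

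Section~\ref{sec:background} sets out the models. Section~\ref{sec:continuous} treats continuous covariates without smoothness, where the answer is exact and simple. Section~\ref{sec:length} contains the main results, and Section~\ref{sec:inference} constructs the interval. All proofs are in the appendices.

\section{Background}\label{sec:background}

\subsection{Notation and Assumptions}

We observe $n\ge2$ independent copies of $O=(X,Z,A,Y)$, with covariates $X\in\mathcal X\subseteq\R^d$ and binary instrument $Z$, exposure $A$ and outcome $Y$. A unit's response type is $R=(A(0),A(1),Y(0),Y(1))$, where $A(z)$ and $Y(a)$ are potential exposures and outcomes. We write $\Pb$ for the law of $(X,Z,R)$, $\nu(x)$ for the law of $R$ given $X=x$, and $\lambda_z(x)=\Pb(Z=z\mid X=x)$.

\begin{assumption}[Valid Instrument]\label{ass:iv}
$A=A(Z)$, $Y=Y(A)$, and $Z\ind R\mid X$.
\end{assumption}

\begin{assumption}[Positivity]\label{ass:pos}
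$\epsilon\le\lambda_1(x)\le1-\epsilon$ for all $x$, where $\epsilon>0$.
\end{assumption}

Let $\tau(x)=\E\{Y(1)-Y(0)\mid X=x\}$. Our target is the ATE, $\psi(\Pb)=\E\{\tau(X)\}$. The first stage and reduced form are
\[
\delta(x)=\E(A\mid x,Z=1)-\E(A\mid x,Z=0),\qquad \rho(x)=\E(Y\mid x,Z=1)-\E(Y\mid x,Z=0).
\]

\begin{assumption}[Homogeneity]\label{ass:hom}
$\rho(x)=\delta(x)\tau(x)$ for all $x$.
\end{assumption}

In words, $A(1)-A(0)$ and $Y(1)-Y(0)$ are uncorrelated given $X$ \citep[cf.][]{cui2021}. Each of the two no-interaction conditions of \citet{wang2018} implies this identity. If also $\delta(X)\neq0$ almost surely, then $\psi=\E\{\rho(X)/\delta(X)\}$.

\subsection{Review: Covariate-Assisted Bounds}

The eight probabilities $\pi_{ya.z}(x)=\Pb(Y=y,A=a\mid X=x,Z=z)$ are in affine bijection with the vector
\[
\pi=(\delta,\ \rho,\ \pi_{11.1},\ \pi_{01.0},\ \pi_{10.0},\ \pi_{11.0})\in\R^6 .
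\]
The pair $(\pi,\tau)$ is linear in $\nu$, so it ranges over a polytope $\mathcal K\subset\R^7$. Any measurable $\mathcal K$-valued function of $x$ arises from a measurable $\nu(x)$, for instance the preimage of least norm. \citet{balke1997} showed that each nonempty section $\{\tau:(\pi,\tau)\in\mathcal K\}$ equals $[\gamma_\ell(\pi),\gamma_u(\pi)]$, where $\gamma_\ell=\max_{j\le8}\theta_{\ell,j}$ and $\gamma_u=\min_{j\le8}\theta_{u,j}$ for explicit affine functions $\theta_{\ell,j},\theta_{u,j}$. Under Assumptions~\ref{ass:iv} and~\ref{ass:pos}, the values of the ATE compatible with the observed law therefore form the interval with endpoints
\[
\mathcal L(\Pb)=\E\{\gamma_\ell(\pi(X))\},\qquad \mathcal U(\Pb)=\E\{\gamma_u(\pi(X))\}.
\]
These are the bounds of \citet{levis2023}.

\subsection{Models and Honest Intervals}

Fix a probability measure $\mu$ on $\mathcal X$, a constant $B\ge1$ and an instrument propensity $\lambda$. The \emph{unrestricted model} $\M_0$ contains the laws with this propensity that satisfy Assumptions~\ref{ass:iv}--\ref{ass:hom} and under which $X$ has a $\mu$-density $f\in[1/B,B]$. The measure $\mu$ may be discrete, continuous or mixed.

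For $s>0$, the \emph{H\"older model} $\M_s$ takes $\mu$ uniform on $[0,1]^d$ and further requires $\|\pi\|_{C^s}\le L$. With $s_0=\lceil s\rceil-1$, this norm is the largest, over the six coordinates, of the sup norms of the derivatives of order at most $s_0$ and the $(s-s_0)$-H\"older seminorms of those of order $s_0$. Neither model restricts the strength of the instrument. Treating $\lambda$ as known strengthens our lower bounds, and Section~\ref{sec:inference} allows it to be estimated.

Fix $\alpha\in(0,1/4]$. A closed, possibly randomized interval $I=[I^-,I^+]$ is \emph{honest} over a model if $\Pb\{\psi(\Pb)\in I\}\ge1-\alpha$ for every $\Pb$ in the model. For $s\geq0$ and $\Pb\in\M_s$, the shortest honest length at $\Pb$ is
\[
\Lambda_n(\Pb)=\inf\{\E_\Pb|I| : I\text{ is honest over }\M_s\}.
\]
A lower bound on $\Lambda_n(\Pb)$ applies at $\Pb$ itself, however simple that law is, and even to a procedure designed with $\Pb$ in mind.

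Fix $\eta>0$. We call $\Pb\in\M_s$ \emph{interior} if $(\pi(x),\tau(x))$ is at distance at least $\eta$ from the boundary of $\mathcal K$ for all $x$ and, when $s>0$, $\|\pi\|_{C^s}\le L-\eta$. The first condition holds, for suitable $\eta$, if all sixteen response types have conditional probability bounded below.

Throughout, $\|\cdot\|_q$ is the $L_q(\mu)$ norm and $1/0=\infty$. Constants in $\lesssim$ and $\asymp$ depend only on the confidence levels and the fixed model parameters. They do not depend on $n$, $\mu$, $\lambda$ or $\Pb$.

\section{Homogeneity and the Role of Continuous Covariates}\label{sec:continuous}

\subsection{An Exact Equivalence}

A structural assumption imposed within strata is a set $\mathcal A$ of permitted laws for $R$. Let $\M(\mathcal A)$ contain the laws that satisfy Assumptions~\ref{ass:iv} and~\ref{ass:pos}, with propensity $\lambda$, $X\sim\mu$, and $\nu(x)\in\mathcal A$ for all $x$.

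\begin{theorem}\label{thm:hull}
Suppose $\mu$ has no atoms. For every $n$ and every nonempty $\mathcal A$, an interval is honest over $\M(\mathcal A)$ if and only if it is honest over $\M(\overline{\mathrm{conv}}\,\mathcal A)$, where $\overline{\mathrm{conv}}\,\mathcal A$ is the closed convex hull.
\end{theorem}

Monotonicity is a convex restriction, so it keeps its force. Homogeneity does not.

\begin{corollary}\label{cor:hull}
Suppose $\mu$ has no atoms, and let $\mathcal A$ contain the laws under which $(Y(0),Y(1))$ is constant and $\delta\ne0$. If $I$ is honest over $\M(\mathcal A)$, then
\[
\Pb(\theta\in I)\ge1-\alpha\quad\text{for all }\theta\in[\mathcal L(\Pb),\mathcal U(\Pb)],
\]
at every $\Pb$ with propensity $\lambda$ and $X\sim\mu$ that satisfies Assumption~\ref{ass:iv}.
\end{corollary}

This $\mathcal A$ imposes relevance, constant effects within strata, and even the absence of unmeasured confounding. None of these adds a single valid interval to those available without them.

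\subsection{Motivating Illustration}

The conclusion is not an artifact of weak instruments. Consider a trial with a continuous covariate that is independent of everything else. Suppose $40\%$ of units are compliers, $30\%$ are always takers and $30\%$ are never takers, and all potential outcomes are independent fair coin flips. Then $\delta\equiv0.4$, the Wald ratio is $0$, and $[\mathcal L,\mathcal U]=[-0.3,0.3]$.

An analyst is willing to assume that there are no defiers, that individual effects are constant within strata, and that $\delta(x)\ge0.3$ for every $x$. Now set $Y(1)=0$ for never takers and $Y(0)=1$ for always takers. Give the compliers the effects $-1,0,1$ in equal shares, keeping their marginal outcome laws. The observed law is unchanged, and the ATE is $-0.3$. Within each of the three effect groups, the share of compliers is at least $4/13>0.3$, so this law is a mixture of laws that the analyst permits. By Theorem~\ref{thm:hull}, the analyst's interval contains $-0.3$ with probability at least $1-\alpha$, at every sample size. By symmetry and convexity, the same holds for each point of $[-0.3,0.3]$.

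Homogeneity can therefore help only when strata are revisited, or when smoothness links nearby strata. We now quantify this.

\section{Length of the Shortest Honest Interval}\label{sec:length}

Define an effective sample size $m_n$ and an exponent $r$ by
\[
m_n(x)=n\sqrt{\mu(\{x\})},\quad r=2\quad\text{in }\M_0;
\qquad
m_n=n^{4s/(4s+d)},\quad r=\frac{4s+d}{2s+d}\quad\text{in }\M_s,\ s>0.
\]
Let $r'=r/(r-1)$. The \emph{local strength} of the instrument is
\[
\kappa_n(x)=m_n(x)\,\delta(x)^2 .
\]
With the infimum taken over measurable sets $S\subseteq\mathcal X$, put
\begin{equation}\label{eq:omega}
\omega_n(\delta)=\inf_{S}\left\{\mu(S^c)+\Big(\int_S\frac{d\mu}{n\delta^2}\Big)^{1/2}+\Big(\int_S\frac{d\mu}{\kappa_n^{\,r}}\Big)^{1/r}\right\}.
\end{equation}

\begin{theorem}\label{thm:length}
Let $s\ge0$ and let $\Pb\in\M_s$ be interior. If $s>1$, suppose also that for a fixed constant $L'$,
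\begin{equation}\label{eq:flat}
|\delta(y)|\le L'\{|\delta(x)|+|x-y|^s\}\quad\text{for all }x,y.
\end{equation}
Then, for every $n\ge2$,
\[
\Lambda_n(\Pb)\asymp\omega_n(\delta).
\]
The upper bound holds at every $\Pb\in\M_s$, without either condition.
\end{theorem}

One should think of $S$ as the set of strata in which homogeneity is used. The first term of \eqref{eq:omega} pays for using bounds elsewhere. The second is the usual standard error. The third pays for heterogeneity within $S$ that the data cannot rule out, and has no counterpart in the efficiency bound.

Condition \eqref{eq:flat} is automatic when $0<s\le1$. For $s>1$ it holds whenever $\sup|\delta|/\inf|\delta|$ is bounded, however small $\delta$ is. A similar condition appears in \citet{chhor2021}.

\begin{remark}\label{rem:strong}
The lower bound uses only alternatives whose first stage lies between $\delta(x)/2$ and $3\delta(x)/2$. It thus persists if the analyst is told the first stage to this accuracy. It also persists under the stronger assumption $\E\{A(1)-A(0)\mid X,Y(0),Y(1)\}=\delta(X)$, a case of the first condition of \citet{wang2018}, at laws where every response type has conditional probability bounded below.
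\end{remark}

\begin{corollary}\label{cor:rates}
Under the conditions of Theorem~\ref{thm:length}:
\begin{enumerate}
\item[(a)] Along any sequence of laws $\Pb^{(n)}$, we have $\Lambda_n(\Pb^{(n)})\to0$ if and only if $\kappa_n(X)\to\infty$ in probability.
\item[(b)] If $|\delta(x)|\asymp\delta_n$ uniformly in $x$, then $\Lambda_n$ has the order given in \eqref{eq:intro}.
\item[(c)] If $s>0$ and $\mu(|\delta|\le t)\asymp t^\beta$ for $0<t\le1$, with $0<\beta<2$, then
\[
\Lambda_n(\Pb)\asymp n^{-\beta/(2+\beta)}+n^{-2\beta/(4+\beta+d/s)}.
\]
\end{enumerate}
\end{corollary}

Part (c) covers first stages that change sign, as they may when monotonicity is dropped. With $s=\beta=1$, the optimal length is $n^{-2/(5+d)}$.

Our next result describes the opposite extreme from part (a), with exact endpoints in place of rates.

\begin{theorem}\label{thm:limit}
Let $s\ge0$ and let $\Pb^{(n)}\in\M_s$ be interior laws, where $\mu$ may depend on $n$ if $s=0$. The following are equivalent.
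\begin{enumerate}
\item[(i)] $\kappa_n(X)\to0$ in probability.
\item[(ii)] For all honest intervals $I_n$, all $\theta_n\in[\mathcal L(\Pb^{(n)}),\mathcal U(\Pb^{(n)})]$ and all $\varepsilon>0$,
\[
\liminf_{n\to\infty}\ \Pb^{(n)}\{\dist(\theta_n,I_n)\le\varepsilon\}\ge1-\alpha .
\]
\end{enumerate}
\end{theorem}

Under (i), every honest interval contains $[\mathcal L+\varepsilon,\mathcal U-\varepsilon]$ with probability at least $1-2\alpha-o(1)$. Integrating (ii) over $\theta_n$ shows that its expected length is at least $(1-\alpha)(\mathcal U-\mathcal L)-o(1)$. The covariate-assisted bounds are then the limit of what can be learned, even if the ATE is point identified.

\section{Estimation \& Inference}\label{sec:inference}

\subsection{Construction of the Interval}

We first need a set that nearly attains \eqref{eq:omega}. For measurable $\delta:\mathcal X\to[-1,1]$, let
\[
g_1=\min\{1,t^2/\delta^2\},\qquad g_2=\min\{1,(u/\kappa_n)^r\},\qquad G_i=\int g_i\,d\mu,
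\]
where $t,u>0$ solve
\begin{equation}\label{eq:tu}
nt^2G_1=1,\qquad u\,G_2^{1/r'}=1 .
\end{equation}
Both left sides increase continuously from $0$ to $\infty$, so the solutions exist and are unique. Put $S(\delta)=\{|\delta|>t,\ \kappa_n>u\}$.

Let $\widehat\pi_{ya.z}$ be pilot conditional probabilities, with $\|\widehat\pi\|_{C^s}\le L$ if $s>0$, and let $\widehat\lambda_1\in[\epsilon,1-\epsilon]$. The pilots are either fixed or fitted on an independent sample, on which we condition. Suppose we are given $b\geq0$ with
\begin{equation}\label{eq:b}
\|(\widehat\lambda_1-\lambda_1)(\widehat\pi-\pi)\|_2\le b .
\end{equation}
In a randomized trial we take $\widehat\lambda=\lambda$ and $b=0$, and then $\widehat\pi$ may be arbitrarily wrong. Define pseudo-outcomes
\[
\widetilde\pi_{ya.z}(O)=\widehat\pi_{ya.z}(X)+\frac{\one(Z=z)}{\widehat\lambda_z(X)}\{\one(Y=y,A=a)-\widehat\pi_{ya.z}(X)\}.
\]
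Let $(\widehat\delta,\widehat\rho)$ and $(\widetilde\delta,\widetilde\rho)$ be the first two coordinates of $\widehat\pi$ and $\widetilde\pi$. Choose any measurable $S\subseteq S(\widehat\delta)$ and put $w=\one_S/\widehat\delta$, with $w=0$ off $S$. On $S$, let $\widehat\tau$ be $\widehat\rho/\widehat\delta$ clipped to $[-1,1]$. With $\widehat d_\ell(x)$ maximizing $\theta_{\ell,j}(\widehat\pi(x))$ over $j$, define
\[
\varphi_\ell(O)=\one_S(X)\{\widehat\tau+w(\widetilde\rho-\widehat\tau\widetilde\delta)\}+\one_{S^c}(X)\,\theta_{\ell,\widehat d_\ell(X)}(\widetilde\pi).
\]
Define $\varphi_u$ in the same way, using the minimizer of $\theta_{u,j}(\widehat\pi(x))$. These scores follow \citet{wang2018} on $S$ and \citet{levis2023} off $S$.

Let $e=(\delta-\widehat\delta,\rho-\widehat\rho)$. The key inequality is
\begin{equation}\label{eq:key}
\max\{\E\varphi_\ell-\psi,\ \psi-\E\varphi_u\}\le5\,\E\{w(X)^2|e(X)|^2\}+Cb(1+\|w\|_2).
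\end{equation}
The usual expression for the second-order bias divides by the unknown $\delta$, which may vanish. The right side of \eqref{eq:key} divides only by $\widehat\delta$, so it can be bounded from the data.

To do so we use cells $Q$ with weights $W_Q$; there are none if $\mu(S)=0$. If $s=0$, the cells are the atoms $Q=\{x\}$ in $S$, and $W_Q=w(x)^2$. If $s>0$, let $W=w^2+\|w^2\|_r$, and let $W_Q$ be the average of $W$ over a cube $Q$ of side $h_Q$. Starting from $[0,1]^d$, split a cube into its $2^d$ dyadic children whenever
\[
h_Q^{2s+d}>n^{-2/r}\,W_Q/\|W\|_r .
\]
The cells are the cubes that remain when this stops. Let $K_Q$ be the kernel of the $L_2(\mu)$ projection $\Pi_Q$ onto polynomials of degree at most $s_0$ on $Q$ (constants if $s=0$). With $V=(\widetilde\delta-\widehat\delta,\widetilde\rho-\widehat\rho)$, put
\[
T=\frac1{n(n-1)}\sum_{i\ne j}\sum_QW_QK_Q(X_i,X_j)\,V_i^\top V_j,\qquad N=\|w^2/m_n\|_r ,
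\]
where $w^2/m_n=0$ off $S$. Fix any $\alpha_0\in(0,\alpha)$, and let $z$ be the $1-\alpha_0/2$ standard normal quantile. With $\widehat\sigma_\ell,\widehat\sigma_u$ the sample standard deviations of the scores, our interval is
\begin{equation}\label{eq:interval}
\widehat I=\Big[\Pn\varphi_\ell-\frac{z\widehat\sigma_\ell}{\sqrt n}-D,\ \ \Pn\varphi_u+\frac{z\widehat\sigma_u}{\sqrt n}+D\Big],
\end{equation}
where $\Pn$ denotes the sample average and
\[
D=C_0\Big\{\max(T,0)+(1+nb^2)N+b(1+\|w\|_2)+\frac{1+\|w\|_\infty}{n}\Big\}.
\]

\subsection{Coverage, Length and Efficiency}

\begin{theorem}\label{thm:interval}
There is a constant $C_0$ such that the following hold at every $\Pb\in\M_s$, for any propensity satisfying Assumption~\ref{ass:pos} and \eqref{eq:b}.
\begin{enumerate}
\item[(a)] For every $n\ge2$, $\Pb\{\psi(\Pb)\in\widehat I\}\ge1-\alpha$.
\item[(b)] If $S=S(\widehat\delta)$ and $b\le n^{-1/2}$, then with $\mathcal E=\big\|m_n|e|^2\big\|_{r'}$,
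\[
\E|\widehat I|\lesssim(1+\mathcal E)^2\,\omega_n(\delta).
\]
\item[(c)] Let $S=S(\widehat\delta)$ and $s>d/4$, and fix $\Pb$ with $\inf|\delta|>0$. Suppose $b=o(n^{-1/2})$, $\|\widehat\lambda_1-\lambda_1\|_2=o_\Pb(1)$ and $\|\widehat\pi-\pi\|_\infty=o_\Pb(n^{-1/4})$. Then
\[
\widehat I^{\pm}=\Pn\varphi\pm z\sqrt{\Var(\varphi)/n}+o_\Pb(n^{-1/2}),
\]
where $\varphi$ is $\varphi_\ell$ computed with $S=\mathcal X$ and the true nuisance functions.
\end{enumerate}
\end{theorem}

The function $\varphi-\psi$ is the efficient influence function of \citet{wang2018}. Since $\alpha_0$ may be arbitrarily close to $\alpha$, protection against weak instruments costs arbitrarily little when the instrument is strong. At the other end, take $S=\emptyset$ and $b=0$. Then \eqref{eq:interval} is the level $1-\alpha_0$ interval of \citet{levis2023}, widened by $O(1/n)$.

In the H\"older model with known propensity, one data-driven interval attains $\Lambda_n$ at a large class of laws at once.

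\begin{corollary}\label{cor:adapt}
Let $s>0$. There is an interval $I$, honest over $\M_s$, such that for each fixed $L_2$,
\[
\E_\Pb|I|\lesssim\omega_n(\delta)\quad\text{for all }\Pb\in\M_s\text{ with }\|\pi\|_{C^{2s}}\le L_2 .
\]
\end{corollary}

Some dependence on the pilot in Theorem~\ref{thm:interval}(b) is unavoidable, since in general no single interval attains $\Lambda_n$ everywhere.

\begin{proposition}\label{prop:noadapt}
Let $\mu$ be uniform on $k$ points. Take interior laws in $\M_0$ with $(\pi,\tau)$ constant in $x$ and $k^{1/2}\ll n\delta^2\ll k^{2/3}$. For any honest intervals $I_n$, there are laws $\Pb^{(n)}$, interior with margin $\eta/2$ and with first stages between $\delta/2$ and $3\delta/2$, such that $\Lambda_n(\Pb^{(n)})\to0$ but $\liminf\E_{\Pb^{(n)}}|I_n|>0$.
\end{proposition}

\section{Discussion}

We have characterized how much a homogeneity assumption can shorten valid confidence intervals for the ATE. The answer depends jointly on the instrument and the covariates, and the first-stage $F$-statistic does not capture it. The two approaches also respond differently to richer covariates. In a trial, further covariates can only narrow the population bounds \citep{levis2023}, and they are often invoked to make homogeneity credible. But they reduce $m_n$, and unless they also reveal a much stronger first stage, they eventually leave homogeneity with nothing to add.

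Our results have several limitations. First, Theorem~\ref{thm:length} gives the length only up to constants, and we have not tried to make $C_0$ small. Calibrating \eqref{eq:interval} for moderate samples needs further work. Second, the lower bound of that theorem is proved at interior laws, which excludes one-sided noncompliance. For $s>1$ it also needs \eqref{eq:flat}, which fails where $\delta$ crosses zero with nonzero gradient. In those cases we prove only the upper bound. Third, our upper bounds assume that the covariate law is known up to a bounded density ratio, and observational studies require \eqref{eq:b}.

Finally, we impose smoothness only on observable regression functions. Where $\delta$ is small, this allows $\tau=\rho/\delta$ to vary quickly. Smoothness of $\tau$ itself is a further causal assumption, a form of homogeneity \emph{across} strata, and it would permit shorter intervals. The analogue of \eqref{eq:omega} under that assumption is open.

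\appendix

\section{Proofs of Results in Section~\ref{sec:continuous}}

\subsection{Proof of Theorem~\ref{thm:hull}}

One direction is immediate. For the other, let $I$ be honest over $\M(\mathcal A)$, let $\Pb\in\M(\overline{\mathrm{conv}}\,\mathcal A)$, and fix $a>0$. By total boundedness, there are a finite set $\mathcal A_0\subseteq\mathcal A$ and measurable probability weights $q(x)$ on $\mathcal A_0$ whose barycenter $\nu_a(x)$ is within $a$ of $\nu(x)$ in total variation.

Partition $\mathcal X$ into $k$ sets of mass $1/k$, and attach an independent uniform variable to each. At each $x$, select an element of $\mathcal A_0$ by applying the quantile transform of $q(x)$ to the variable of the set containing $x$. This defines a random law in $\M(\mathcal A)$. Its ATE has mean within $2a$ of $\psi(\Pb)$ and variance at most $1/k$.

When $X_1,\dots,X_n$ lie in distinct sets, the conditional law of the data under the mixture equals that under $\nu_a$. The mixture is therefore within $n^2/k+na$ of the law of the data under $\Pb$, in total variation. For $\varepsilon>2a$, honesty and Chebyshev's inequality give
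\[
\Pb\{\dist(\psi(\Pb),I)\le\varepsilon\}\ge1-\alpha-\frac{1}{k(\varepsilon-2a)^2}-\frac{n^2}{k}-na .
\]
Let $k\to\infty$, then $a\to0$, then $\varepsilon\to0$. Since $I$ is closed, the result follows. \qed

\subsection{Proof of Corollary~\ref{cor:hull}}

A point mass on a complier or defier type lies in $\mathcal A$. Any other point mass is a limit of elements of $\mathcal A$, obtained by mixing in compliers with the same potential outcomes. Thus $\overline{\mathrm{conv}}\,\mathcal A$ is the whole simplex. Each $\theta\in[\mathcal L(\Pb),\mathcal U(\Pb)]$ is the ATE of a law with the same observed distribution as $\Pb$, and Theorem~\ref{thm:hull} applies to that law. \qed

\section{Proofs of Results in Section~\ref{sec:length}}

\subsection{Three Lemmas}

\begin{lemma}\label{lem:dual}
We have $\max(G_1,G_2)\le\omega_n(\delta)$, and the expression in braces in \eqref{eq:omega} is at most $2(G_1+G_2)$ at $S=S(\delta)$. Moreover, $n^{-1/2}\le t\le n^{-1/4}$ and $\omega_n(\delta)\ge n^{-1/2}$.
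\end{lemma}

\begin{proof}
Pointwise, $g_1^2\delta^2\le t^2g_1$ and $(g_2\kappa_n)^{r'}\le u^{r'}g_2$. Hence \eqref{eq:tu} gives
\begin{equation}\label{eq:budget}
n\int g_1^2\delta^2\,d\mu\le1,\qquad \|g_2\kappa_n\|_{r'}\le1 .
\end{equation}
For any $S$, we have $G_i\le\mu(S^c)+\int_Sg_i\,d\mu$. H\"older's inequality and \eqref{eq:budget} bound the last integral by the second term of \eqref{eq:omega} when $i=1$, and by the third when $i=2$.

At $S=S(\delta)$, the three terms are at most $G_1+G_2$, $\{G_1/(nt^2)\}^{1/2}=G_1$ and $G_2^{1/r}/u=G_2$. The remaining claims follow from $\min(1,t^2)\le G_1\le1$ and $G_1=1/(nt^2)$.
\end{proof}

The next lemma is a standard second-moment calculation \citep{ingster2003}. Divergences refer to the law of the $n$ observations, and perturbations keep the covariate law and the propensity fixed.

\begin{lemma}\label{lem:mix}
Let $\Pb$ be interior.
\begin{enumerate}
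\item[(a)] A law with conditional probabilities $\pi+p$ has $\chi^2$ divergence from $\Pb$ at most $\exp(Cn\|p\|_2^2)-1$.
\item[(b)] Suppose $p=\sum_jp_j$, where the $p_j$ are independent, mean-zero random functions supported on fixed disjoint sets, with $\|p_j\|_2^2\le b_j$. Then the mixture has $\chi^2$ divergence from $\Pb$ at most $\exp(Cn^2\sum_jb_j^2)-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Express perturbations in the eight coordinates $\pi_{ya.z}$, and put
\[
\langle p,p'\rangle=\E\sum_{y,a,z}\lambda_z(X)\,\frac{p_{ya.z}(X)\,p'_{ya.z}(X)}{\pi_{ya.z}(X)}.
\]
Interiority bounds $\pi_{ya.z}$ below, so $|\langle p,p'\rangle|\le C\|p\|_2\|p'\|_2$. With $p'$ an independent copy of $p$,
\[
1+\chi^2=\E(1+\langle p,p'\rangle)^n\le\E\exp(n\langle p,p'\rangle).
\]
This gives (a). In (b), $\langle p,p'\rangle=\sum_j\langle p_j,p_j'\rangle$ has independent, centered terms bounded by $Cb_j$, and Hoeffding's lemma applies.
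\end{proof}

For $s>0$, fix a nonzero smooth $\phi$ with values in $[0,1]$ and compact support in $(0,1)^d$. Let $\phi_Q$ denote its rescaling to a cube $Q$.

\begin{lemma}\label{lem:bump}
Suppose $\|v\|_{C^s}\lesssim1$ and $|v|\lesssim a$ on a cube $Q$ of side $h\le1$, where $h^s\le a$. Then $\|\phi_Qv\|_{C^s}\lesssim ah^{-s}$.
\end{lemma}

\begin{proof}
Rescaled to the unit cube, $v$ has sup norm $O(a)$ and top H\"older seminorm $O(h^s)=O(a)$. Its Taylor polynomial is then $O(a)$ on the cube, so its coefficients are $O(a)$. The full $C^s$ norm of the rescaled function is thus $O(a)$. Multiply by $\phi$ and rescale back.
\end{proof}

A linear combination of such functions over disjoint cubes has $C^s$ norm at most twice that of its largest term.

\subsection{Proof of Theorem~\ref{thm:length}}

For the upper bound, apply Theorem~\ref{thm:interval} with the fixed pilot $\widehat\pi$ equal to the $\pi$ of $\Pb$, and $b=0$. The interval is honest over $\M_s$, and $\mathcal E=0$ at $\Pb$. For the lower bound, by Lemma~\ref{lem:dual} it suffices to show $\Lambda_n\gtrsim G_1$ and $\Lambda_n\gtrsim G_2$.

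\paragraph{A family of alternatives.}
Let $v=(\delta,\rho+\delta,0,0,0,0)$. Since $|\rho|\le|\delta|$, we have $|v|\le3|\delta|$. For a function $\zeta$, define $\Pb_\zeta$ by
\begin{equation}\label{eq:tilt}
\pi_\zeta=\pi+\zeta v,\qquad \tau_\zeta=\tau+\frac{\zeta}{1+\zeta}.
\end{equation}
Its first stage is $(1+\zeta)\delta$, and its reduced form is $(1+\zeta)\rho+\zeta\delta=(1+\zeta)\delta\tau_\zeta$. So Assumption~\ref{ass:hom} holds. By interiority, $\Pb_\zeta\in\M_s$ provided $\sup|\zeta|$ is small enough and, when $s>0$, $\|\zeta v\|_{C^s}\le\eta$.

For a small constant $c>0$, we construct two such functions, both bounded by $c$:
\begin{enumerate}
\item[(I)] a fixed $\zeta$ with $0\le\zeta\le cg_1$ and $\int\zeta\,d\mu\gtrsim cG_1$;
\item[(II)] a random $\zeta=\sum_j\xi_j\zeta_j$, with independent uniform signs $\xi_j$ and disjointly supported $\zeta_j$, such that $n^2\sum_j\|\zeta_jv\|_2^4\lesssim c^4$ and $\int\zeta^2d\mu\gtrsim c^2G_2$.
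\end{enumerate}
These suffice. By \eqref{eq:budget} and Lemma~\ref{lem:mix}, for small $c$ both the law in (I) and the mixture in (II) are within $1/16$ of $\Pb$ in total variation. In (I), the ATE exceeds $\psi(\Pb)$ by some $\Delta\gtrsim G_1$. In (II),
\[
\psi(\Pb_\zeta)-\psi(\Pb)=\int\frac{\zeta}{1-\zeta^2}f\,d\mu-\int\frac{\zeta^2}{1-\zeta^2}f\,d\mu .
\]
The first integral is symmetric about zero, and the second is a constant $\Delta\gtrsim G_2$. So the ATE is at most $\psi(\Pb)-\Delta$ with probability at least $1/2$.

Now let $I$ be honest. In (II), the event $I^-\le\psi(\Pb)-\Delta$ has mixture probability at least $(1-\alpha)/2\ge3/8$. Hence
\[
\Pb\{I^-\le\psi(\Pb)-\Delta,\ I^+\ge\psi(\Pb)\}\ge\tfrac38-\tfrac1{16}-\tfrac14=\tfrac1{16},
\]
and $\E_\Pb|I|\ge\Delta/16$. Case (I) is the same with the endpoints exchanged.

\paragraph{Construction for $s=0$.}
For (I), take $\zeta=cg_1$. For (II), let the sets $Q_j$ be the atoms of $\mu$, together with a partition of the remainder into sets of mass at most $n^{-2}$. Take $\zeta_j=c\sqrt{g_2}\,\one_{Q_j}$. Then $\int\zeta^2d\mu=c^2G_2$, and by \eqref{eq:budget},
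\[
n^2\sum_j\|\zeta_jv\|_2^4\lesssim c^4\Big(\int g_2^2\kappa_n^2\,d\mu+1\Big)\le2c^4 .
\]

\paragraph{Construction for $s>0$.}
Given $t_0\in(0,1]$, divide $[0,1]^d$ into cubes $Q$ of side $H=1/\lceil t_0^{-1/s}\rceil$, and put $a_Q=\max(t_0,\sup_Q|\delta|)$. By \eqref{eq:flat}, which is automatic for $s\le1$,
\begin{equation}\label{eq:aQ}
\max(t_0,|\delta(x)|)\le a_Q\lesssim\max(t_0,|\delta(x)|),\qquad x\in Q .
\end{equation}

For (I), use $t_0=t$ and $\zeta=c\sum_Q(t_0/a_Q)^2\phi_Q$. The required properties follow from \eqref{eq:aQ}. Lemma~\ref{lem:bump} gives $\|\zeta v\|_{C^s}\lesssim c\max_Q t_0^2a_Q^{-1}H^{-s}\lesssim c$.

For (II), use $t_0=(u/m_n)^{1/2}$, so that $g_2=\min\{1,(t_0/|\delta|)^{2r}\}$. The second equation in \eqref{eq:tu} becomes
\begin{equation}\label{eq:t0}
n^2t_0^{4+d/s}G_2=1,
\end{equation}
which forces $t_0\le1$. Divide each $Q$ into cubes $Q_j$ of side $h_Q=H/\lceil(a_Q/t_0)^{2/(2s+d)}\rceil$, and put $\zeta_j=c(t_0/a_Q)^r\phi_{Q_j}$. Since $r-1=2s/(2s+d)$, we have $(t_0/a_Q)^ra_Q\asymp h_Q^s$. Lemma~\ref{lem:bump} then gives $\|\zeta v\|_{C^s}\lesssim c$, and \eqref{eq:aQ} gives $\int\zeta^2d\mu\asymp c^2G_2$. Finally, $\|\zeta_jv\|_2^2\lesssim c^2h_Q^{2s+d}$, so by \eqref{eq:t0},
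\[
n^2\sum_j\|\zeta_jv\|_2^4\lesssim c^4n^2\sum_Q\mu(Q)h_Q^{4s+d}\asymp c^4n^2t_0^{4+d/s}\sum_Q\mu(Q)(t_0/a_Q)^{2r}\le c^4 .
\]
This completes the proof. \qed

\paragraph{Justification of Remark~\ref{rem:strong}.}
The first claim holds because we may take $c\le1/2$. For the second, realize the alternatives as follows. In the conditional law of $(A(0),Y(0),Y(1))$, move mass $\zeta/(1+\zeta)$ from $(0,0,0)$ to $(0,0,1)$. Then let $\Pb\{A(1)=1\mid X,Y(0),Y(1)\}$ exceed $\Pb\{A(0)=1\mid X,Y(0),Y(1)\}$ by $(1+\zeta)\delta$.

For small $\zeta$, this is a valid law that satisfies the stronger assumption. It has the form \eqref{eq:tilt}, except that $v$ gains the third coordinate $\pi_{11.1}-\pi_{11.0}+\delta=\delta[\E\{Y(1)\mid X\}+1]$. This is linear in $\pi$ and bounded by $2|\delta|$, which is all that the proof uses.

\subsection{Proof of Corollary~\ref{cor:rates}}

For (a), if $\kappa_n(X)\to\infty$ in probability, take $S=\{\kappa_n>K_n\}$ with $K_n\to\infty$ slowly. As $n\delta^2\ge\kappa_n$, all three terms of \eqref{eq:omega} vanish. The converse follows from $\mu(\kappa_n\le K)\le\mu(S^c)+K^r\int_S\kappa_n^{-r}d\mu$.

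For (b), use $S=\emptyset$ and $S=\mathcal X$ for the upper bound. For the lower bound, consider separately $\mu(S)\le1/2$ and $\mu(S)>1/2$.

For (c), since $\beta<2<2r$, integration by parts gives $G_1\asymp t^\beta$ and $G_2\asymp t_0^\beta$. Now solve \eqref{eq:tu} and \eqref{eq:t0}, and apply Lemma~\ref{lem:dual}. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

We write $\Pb$ for $\Pb^{(n)}$.

\subsubsection{(i) implies (ii)}

Let $\tau^*$ be a convex combination of $\gamma_\ell(\pi)$ and $\gamma_u(\pi)$, with weights constant in $x$, such that $\E\tau^*(X)=\theta_n$. Fix a small $a>0$, and put $\tau^\circ=(1-a)\tau^*+a\tau$. By convexity, $(\pi(x),\tau^\circ(x))$ is at distance at least $a\eta$ from the boundary of $\mathcal K$. Choose $k_n\to0$ slowly enough that $\mu(\kappa_n>k_n^4)\le k_n^2$.

We will construct random laws $\Pb'\in\M_s$ whose mixture is within $o(1)$ of $\Pb$ in total variation, and such that
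\begin{equation}\label{eq:goal}
\E|\psi(\Pb')-\theta_n|\le Ca+o(1),
\end{equation}
with $C$ free of $a$. Honesty and Markov's inequality then bound the limit inferior in (ii) below by $1-\alpha-Ca/\varepsilon$. Letting $a\to0$ finishes the argument.

\paragraph{The case $s=0$.}
Leave unchanged the atoms with $\kappa_n>k_n^4$. Treat all other atoms independently, as follows.

If $|\delta(x)|\le a\eta/2$, replace $(\delta,\rho,\tau)$ by $(0,0,\tau^\circ)$ with probability $1-a$, and by $(\delta/a,\rho/a,\tau)$ with probability $a$. Keep the other four coordinates of $\pi$. Both points lie in $\mathcal K$ and satisfy Assumption~\ref{ass:hom}.

If $|\delta(x)|>a\eta/2$, take a law $\nu^*(x)$ with image $(\pi(x),\tau^*(x))$. Draw one response type from it, and assign that type to the whole stratum. A point mass satisfies Assumption~\ref{ass:hom}. Treat the nonatomic part in this second way too, using sets of mass at most $n^{-3}$ and the quantile transform, as in the proof of Theorem~\ref{thm:hull}.

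All perturbations of $\pi$ have mean zero. On atoms they are bounded by $C_a|\delta|$, where $C_a$ depends on $a$. In Lemma~\ref{lem:mix}(b) we thus have $n^2\sum_jb_j^2\lesssim C_a^4k_n^8+1/n\to0$.

The unchanged atoms contribute $o(1)$ to \eqref{eq:goal}, and those of the first kind contribute at most $4a$. The remaining cells contribute a centered sum with variance $O(\sum_j\mu(Q_j)^2)$. This tends to zero, since an atom of the second kind has mass at most $k_n^8\,n^{-2}(a\eta/2)^{-4}$.

\paragraph{The case $s>0$.}
Use a grid of side $h$ with $h^s\asymp k_nm_n^{-1/2}$. Call a cube \emph{good} if $\{\kappa_n>k_n^4\}$ fills at most a fraction $k_n$ of it. The other cubes have total volume at most $k_n$, and we leave them unchanged.

We claim that for some positive $\varepsilon_n\to0$, on all good cubes,
\begin{equation}\label{eq:small}
|\partial^j\delta|+|\partial^j\rho|\le\varepsilon_nh^{s-|j|},\qquad |j|\le s_0 .
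\end{equation}
Take any sequence of good cubes, and rescale $h^{-s}\delta$ to the unit cube. These functions tend to zero in measure and have bounded top H\"older seminorm. By the Arzel\`a--Ascoli theorem, their Taylor remainders converge along a subsequence, together with all derivatives up to order $s_0$. The Taylor polynomials then converge in measure, and hence coefficientwise. So the functions converge with their derivatives, and the limit must be zero. The same applies to $\rho$, as $|\rho|\le|\delta|$. This proves \eqref{eq:small}.

Let $M=\lceil1/a\rceil+1$. Choose smooth functions $\chi_i,\phi_i$, for $i\le M$, with values in $[0,1]$ and compact support in $(0,1)^d$, such that:
\begin{itemize}
\item the $\chi_i$ have disjoint supports;
\item $\chi_i=1$ wherever $0<\phi_i<1$;
\item $\phi_i=1$ on a set of volume at least $1-a$.
\end{itemize}
This can be done by placing the transitions of the $\phi_i$ in thin nested shells near the boundary. Rescale these functions to each good cube $Q$. Independently for each, draw $J$ uniformly from $\{1,\dots,M\}$ and a uniform sign $\xi$. With $\tau_Q$ the value of $\tau^\circ$ at the center of $Q$, put
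\[
q=1-\chi_J+\frac1{M-1}\sum_{i\ne J}\chi_i,\qquad
(\delta',\rho')=q\,(\delta,\rho)+\xi\sqrt{\varepsilon_n}\,h^s\phi_J\,(1,\tau_Q).
\]
Keep the other four coordinates of $\pi$, and set $q=1$ off the good cubes. Then $0\le q\le1+a$ and $\E q=1$. The perturbation is centered and $O(h^s)$. Since $n^2h^{4s+d}\to0$, Lemma~\ref{lem:mix}(b) shows that the mixture approaches $\Pb$.

Next we check homogeneity. Where $\phi_J=0$, keep $\tau$. Where $0<\phi_J<1$, we have $q=0$, so $\rho'/\delta'=\tau_Q$. Where $\phi_J=1$, \eqref{eq:small} gives $\rho'/\delta'=\tau_Q+O(\sqrt{\varepsilon_n})$. In the last two regions set $\tau'=\rho'/\delta'$. As $\pi$ varies by $o(1)$ over each cube, $(\pi',\tau')\in\mathcal K$ for large $n$. Since $\tau^*$ is a Lipschitz function of $\pi$, we also obtain \eqref{eq:goal}.

It remains to check smoothness. The added bumps have $C^s$ norm $o(1)$. By \eqref{eq:small}, all derivatives of $q\delta$ up to order $s_0$ are $o(1)$ on good cubes. For $|j|=s_0$, Leibniz's rule and \eqref{eq:small} show that $\partial^j(q\delta)-q\,\partial^j\delta$ has size $o(h^{s-s_0})$ and gradient $o(h^{s-s_0-1})$. Its H\"older seminorm is therefore $o(1)$. Also,
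\[
|q(x)\partial^j\delta(x)-q(y)\partial^j\delta(y)|\le(1+a)(L-\eta)|x-y|^{s-s_0}+|q(x)-q(y)|\,|\partial^j\delta(y)| .
\]
If $q(x)\ne q(y)$, we may label the points so that $y$ is in a good cube. The last term is then at most $C_a\min(1,|x-y|/h)\,\varepsilon_nh^{s-s_0}=o(1)|x-y|^{s-s_0}$. The same bounds hold for $\rho$. Hence $\|\pi'\|_{C^s}\le L$ for small $a$ and large $n$.

\subsubsection{(ii) implies (i)}

Suppose (i) fails. Then, for some $c>0$, the set $S=\{\kappa_n>c\}$ has mass at least $c$ along a subsequence. We use \eqref{eq:key} and Lemma~\ref{lem:quad} below, with this $S$, with $b=0$, and with pilot equal to the $\pi$ of $\Pb$. Put $\varepsilon=c\eta/(3B)$ and $\mathcal L=\mathcal L(\Pb)$. Interiority gives
\[
\E_\Pb\varphi_\ell=\mathcal L+\E_\Pb\{\one_S(\tau-\gamma_\ell)\}\ge\mathcal L+3\varepsilon .
\]
If $s=0$, use the atoms in $S$ as cells, with $W_Q=w^2$. If $s>0$, use weights $W_Q=m_n/c$ on a grid whose side is a small constant times $m_n^{-1/(2s)}$. In both cases, the quantity $\sigma$ of Lemma~\ref{lem:quad} is bounded, and $\Gamma$ can be made as small as we like. So there is $C_1>0$ such that for all $\Pb'\in\M_s$,
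\[
\E_{\Pb'}\varphi_\ell\le\psi(\Pb')+C_1\E_{\Pb'}T+\varepsilon/2 .
\]

Let $H=\E_\Pb\varphi_\ell-\Pn\varphi_\ell+2C_1T$, and note that $\|w\|_2^2/n\le1/c$. Under $\Pb$, the statistic $H$ has mean zero and bounded variance. If $\psi(\Pb')\le\mathcal L+2\varepsilon$, then its mean under $\Pb'$ is some $m\ge\varepsilon/2+C_1\E_{\Pb'}T$. By Lemma~\ref{lem:quad}, its variance is then at most $C_2(1+m)$.

Let $H_K$ be $H$ clipped to $[-K,K]$. We claim that for a large constant $K$, we have $\E_\Pb H_K\le\varepsilon/8$, and $\E_{\Pb'}H_K\ge\varepsilon/4$ for all such $\Pb'$. If $m$ exceeds a large constant $m_0$, then $\Pb'(H\ge m/2)\ge1/2$, while the negative part of $H$ has mean at most $\Var(H)/(4m)\le C_2/2$. Thus $\E_{\Pb'}H_K\ge m_0/4-C_2/2\ge1$ once $K\ge m_0$. If $m\le m_0$, and also under $\Pb$, the claim follows from $|\E H_K-\E H|\le\E H^2/K$.

Now report $[\mathcal L+2\varepsilon,1]$ with probability $\alpha(K-H_K)/(K-\varepsilon/4)\in[0,1]$, and report $[-1,1]$ otherwise. By the claim, this interval is honest. Under $\Pb$, it is at distance $2\varepsilon$ from $\mathcal L$ with probability at least $\alpha(K-\varepsilon/8)/(K-\varepsilon/4)>\alpha$. So (ii) fails. \qed

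\section{Proofs of Results in Section~\ref{sec:inference}}

\subsection{Bounding the Bias}

In this subsection, $S$ is any measurable set on which $\widehat\delta$ is bounded away from zero.

\paragraph{Proof of \eqref{eq:key}.}
We have $\E(\widetilde\pi_{ya.z}\mid X)-\pi_{ya.z}=(\lambda_z/\widehat\lambda_z-1)(\pi_{ya.z}-\widehat\pi_{ya.z})$, whose $L_2$ norm is $O(b)$. Replacing $\widetilde\pi$ by $\pi$ therefore changes the mean of each score by $O\{b(1+\|w\|_2)\}$. After this replacement, the two scores bracket $\tau$ off $S$.

On $S$, homogeneity gives
\begin{equation}\label{eq:identity}
\tau-\widehat\tau=w(\rho-\widehat\tau\delta)+(1-w\delta)(\tau-\widehat\tau),
\end{equation}
so the error of either score is the last term. Write $e=(e_1,e_2)$, and note that $1-w\delta=-we_1$. Since $\widehat\tau$ minimizes $|\widehat\rho-y\widehat\delta|$ over $y\in[-1,1]$,
\[
|\rho-\widehat\tau\delta|\le|\widehat\rho-\tau\widehat\delta|+|e_1|+|e_2|\le2(|e_1|+|e_2|).
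\]
Substituting \eqref{eq:identity} into its own last term, and using $|\tau-\widehat\tau|\le2$, we get
\[
|(1-w\delta)(\tau-\widehat\tau)|\le w^2|e_1|\{2(|e_1|+|e_2|)+2|e_1|\}\le5w^2|e|^2 .
\]
Taking expectations proves \eqref{eq:key}. \qed

\begin{lemma}\label{lem:quad}
Form $T$ from finitely many disjoint cells covering $S$ (atoms if $s=0$, cubes if $s>0$), with weights $W_Q\ge\mu(Q)^{-1}\int_Qw^2d\mu$. Put
\[
\Theta=\E T,\qquad \sigma=\frac1n\Big(\sum_QW_Q^2\Big)^{1/2},\qquad \Gamma=\sum_Q\mu(Q)W_Qh_Q^{2s},
\]
with $\Gamma=0$ if $s=0$. Then $\Theta\ge0$, $\Var(T)\lesssim\sigma\Theta+\sigma^2$, and
\[
\E(w^2|e|^2)\lesssim\Theta+\Gamma+nb^2\sigma,\qquad
\Theta\lesssim\sum_QW_Q\int_Q|e|^2d\mu+nb^2\sigma .
\]
\end{lemma}

\begin{proof}
Let $\bar e=\E(V\mid X)$, so that $\|\bar e-e\|_2\lesssim b$ and $\Theta=\sum_QW_Q\|\Pi_Q(f\bar e)\|_2^2$. Since $\max_QW_Q\le n\sigma$,
\[
\sum_QW_Q\|\Pi_Q\{f(\bar e-e)\}\|_2^2\lesssim nb^2\sigma .
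\]
This gives the upper bound on $\Theta$. The bound on $\E(w^2|e|^2)$ follows once we show
\begin{equation}\label{eq:cell}
\mu(Q)\sup_Q|e|^2\lesssim\|\Pi_Q(fe)\|_2^2+\mu(Q)h_Q^{2s},
\end{equation}
where the last term is absent if $s=0$. For atoms this is immediate.

For cubes, let $p$ be the Taylor polynomial of $e$ on $Q$, so that $|e-p|\lesssim h_Q^s$ there. With all norms taken over $Q$,
\[
\|p\|_2^2\le B\int_Qf|p|^2d\mu=B\int_Qp^\top\Pi_Q(fp)\,d\mu .
\]
Hence $\|p\|_2\le B\|\Pi_Q(fp)\|_2\lesssim\|\Pi_Q(fe)\|_2+\mu(Q)^{1/2}h_Q^s$. Equivalence of norms on polynomials gives $\mu(Q)\sup_Q|p|^2\lesssim\|p\|_2^2$, and \eqref{eq:cell} follows.

Finally, $V$ is bounded. The kernel of $T$ therefore has second moment $O(\sum_QW_Q^2)$. Its conditional mean given one observation is $V^\top\sum_QW_Q\Pi_Q(f\bar e)(X)$, which has second moment $O(\Theta\max_QW_Q)$. Hoeffding's variance formula gives the bound on $\Var(T)$.
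\end{proof}

\begin{lemma}\label{lem:cells}
For the cells of Section~\ref{sec:inference}, $\sigma+\Gamma\lesssim N$ and $\sum_QW_Q\int_Q|e|^2d\mu\lesssim\mathcal EN$.
\end{lemma}

\begin{proof}
If $s=0$, then $\sigma=N$, and the second claim is the Cauchy--Schwarz inequality.

Let $s>0$ and put $y_Q=W_Q/\|W\|_r$. Then $y_Q\ge1/2$, so the splitting stops. The unit cube is split, because its $y_Q$ is at most one. A child's average is at most $2^d$ times its parent's, so every final cube satisfies $h_Q^{2s+d}\asymp n^{-2/r}y_Q$. By Jensen's inequality, $\sum_Q\mu(Q)y_Q^r\le1$. Using $r=1+2s/(2s+d)=2-d/(2s+d)$, we obtain
\[
\Gamma\asymp\frac{\|W\|_r}{m_n}\sum_Q\mu(Q)y_Q^r,\qquad
\sigma^2=\frac1{n^2}\sum_Q\mu(Q)W_Q^2h_Q^{-d}\asymp\frac{\|W\|_r^2}{m_n^2}\sum_Q\mu(Q)y_Q^r .
\]
Since $\|W\|_r\le2m_nN$, the first claim follows. The second follows from H\"older's inequality, as $\|\sum_QW_Q\one_Q\|_r\le\|W\|_r$.
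\end{proof}

\subsection{Proof of Theorem~\ref{thm:interval}}

\paragraph{Part (a).}
Put $a=(\alpha-\alpha_0)/5$. By Lemma~\ref{lem:quad} and Chebyshev's inequality, $\Theta-T\le\Theta/2+C\sigma$ with probability at least $1-a$. On this event, Lemmas~\ref{lem:quad} and~\ref{lem:cells} show that the first three terms of $D$ dominate the right side of \eqref{eq:key}, once $C_0$ is large.

Next, $|\varphi_\ell|\le K$ for some $K\asymp1+\|w\|_\infty$. Let $\sigma_\ell^2=\Var(\varphi_\ell)$. We claim that
\[
\Pb\{\Pn\varphi_\ell-\E\varphi_\ell>z\widehat\sigma_\ell/\sqrt n+CK/n\}\le\alpha_0/2+2a .
\]
If $\sigma_\ell\sqrt n\le2K/a$, this follows from Chebyshev's inequality. Otherwise, the Berry--Esseen theorem gives $\Pb(\Pn\varphi_\ell-\E\varphi_\ell>z\sigma_\ell/\sqrt n)\le\alpha_0/2+a$. Moreover,
\[
\E|\widehat\sigma_\ell-\sigma_\ell|\le\E|\widehat\sigma_\ell^2-\sigma_\ell^2|/\sigma_\ell\lesssim K/\sqrt n,
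\]
so Markov's inequality completes the claim. The upper endpoint is handled in the same way. The total error probability is at most $\alpha_0+5a=\alpha$.

\paragraph{Part (b).}
The two scores agree on $S$ and are bounded off $S$, and their standard deviations are $O(1+\|w\|_2)$. Lemmas~\ref{lem:quad} and~\ref{lem:cells} give $\E|T|\lesssim\Theta+\sigma\lesssim(1+\mathcal E)N$. Lemma~\ref{lem:dual}, applied to $\widehat\delta$, gives $\|w\|_\infty\le\sqrt n$ and then
\[
\E|\widehat I|\lesssim\mu(S^c)+\frac{1+\|w\|_2}{\sqrt n}+(1+\mathcal E)N\lesssim(1+\mathcal E)\,\omega_n(\widehat\delta).
\]
To pass from $\widehat\delta$ to $\delta$, take any set $S_0$ with a finite value in \eqref{eq:omega}, and let $S_1=S_0\cap\{|\widehat\delta|\ge|\delta|/2\}$. By H\"older's inequality,
\[
\mu(S_0\setminus S_1)\le4\int_{S_0}\frac{|e|^2}{\delta^2}\,d\mu\le4\mathcal E\,\Big(\int_{S_0}\frac{d\mu}{\kappa_n^{\,r}}\Big)^{1/r}.
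\]
Using $S_1$ in \eqref{eq:omega} for $\widehat\delta$ therefore gives $\omega_n(\widehat\delta)\le4(1+\mathcal E)\,\omega_n(\delta)$.

\paragraph{Part (c).}
Both thresholds on $|\widehat\delta|$ tend to zero, by Lemma~\ref{lem:dual} and by \eqref{eq:t0} with $G_2\ge t_0^{2r}$. So with probability tending to one, $S=\mathcal X$ and $w$ is bounded. Then $N=O(1/m_n)=o(n^{-1/2})$, because $s>d/4$. Lemma~\ref{lem:quad} gives $\Theta=o_\Pb(n^{-1/2})$, and hence $D=o_\Pb(n^{-1/2})$.

On the same event $\varphi_\ell=\varphi_u$, and \eqref{eq:key} gives $\E\varphi_\ell-\psi=o_\Pb(n^{-1/2})$. Finally, $\varphi_\ell-\varphi\to0$ in $L_2(\Pb)$, in probability. Chebyshev's inequality, conditional on the pilots, yields $\Pn\varphi_\ell=\Pn\varphi+o_\Pb(n^{-1/2})$ and $\widehat\sigma_\ell^2=\Var(\varphi)+o_\Pb(1)$. \qed

\subsection{Proof of Corollary~\ref{cor:adapt}}

For bounded $n$, report $[-1,1]$. Otherwise, use half of the data to fit a pilot. On each cube of a grid of side $h\asymp n^{-1/(4s+d)}$, regress $\one(Z=z,Y=y,A=a)/\lambda_z(X)$ by least squares on the polynomials of degree less than $2s$. Clip the fit to $[0,1]$.

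By Bernstein's inequality, the empirical Gram matrices of $\mu$-orthonormal bases all have eigenvalues in $[1/(2B),2B]$, except with probability $O(h^{-d}e^{-cnh^d})$. On that event, given the covariates, the pointwise bias is $O(h^{2s})$ and the noise is sub-Gaussian with scale $O\{(nh^d)^{-1/2}\}$. Both are $O(m_n^{-1/2})$.

Replace the fit by a nearest point, in $L_{2r'}$, of the compact set of admissible pilots. That set contains $\pi$, so the error at most doubles. As $r'\ge2$, Jensen's inequality gives $\E\mathcal E^2\le(\E\mathcal E^{r'})^{2/r'}\lesssim1$. Apply Theorem~\ref{thm:interval}(a) and (b) to the other half of the data, with $b=0$, and note that $\omega_{\lfloor n/2\rfloor}\lesssim\omega_n$. \qed

\subsection{Proof of Proposition~\ref{prop:noadapt}}

Use the alternatives \eqref{eq:tilt}, with $\zeta$ drawn independently across strata, and fix a small $c>0$. Under the first prior, $\zeta=-c$ with probability $2/3$ and $\zeta=2c$ otherwise. The second prior is its reflection. Every resulting law has $\Lambda_n\to0$, uniformly, by Corollary~\ref{cor:rates}(b). As $k\to\infty$, the shift in the ATE converges in probability to
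\[
\frac{-2c^2}{(1-c)(1+2c)}\qquad\text{and}\qquad\frac{-2c^2}{(1+c)(1-2c)}
\]
under the two priors. These limits differ.

Condition on the covariates, and consider a stratum with $n_x$ observations. Relative to the law with $\zeta=-c$, each observation has density $1+(\zeta+c)g$, where $g$ is centered and has variance $O(\delta^2)$. The first mixture has relative density at least $2/3$. The priors share their first two moments, so terms of degree at most two cancel when the products are expanded. By orthogonality of the remaining terms, the $\chi^2$ divergence between the two mixtures in this stratum is at most $C\sum_{j\ge3}\binom{n_x}{j}(C\delta^2)^j$.

Since $\E\binom{n_x}{j}\le(n/k)^j/j!$, the total Kullback--Leibler divergence is $O\{k(n\delta^2/k)^3\}\to0$. Under the first mixture, an honest interval therefore comes within $o(1)$ of both limiting values of the ATE with probability at least $1-2\alpha-o(1)$. Its expected length is thus bounded below at some law in the support of that prior. \qed

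\end{document}
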